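# Near-optimal multi-round algorithms for divisible workloads on heterogeneous star networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distribution of a divisible load over a heterogeneous one-port star, with affine communication costs and linear computation costs, with or without overlap. Beaumont, Legrand and Robert gave a periodic algorithm with makespan $T^*+O(\sqrt{T^*})$, where $T^*$ is the optimum. We strengthen this result in two ways. (i) For every platform and every workload, we compute a schedule of makespan at most $(1+\varepsilon)T^*$, in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a polynomial in the input size. (ii) On every fixed platform outside an explicit critical set of measure zero, a closed-form schedule has makespan $T^*+O(\log T^*)$. We also prove that the problem is strongly NP-hard when the platform is part of the input. Unless P = NP, it has no fully polynomial approximation scheme, and on critical platforms no polynomial algorithm lowers the exponent $1/2$ while keeping a coefficient polynomial in the platform parameters.

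**Keywords:** scheduling, divisible loads, multi-round algorithms, approximation schemes, strong NP-hardness

## 1 Introduction

A divisible load is a computation that may be cut into independent pieces of any size [8]. In the basic scheduling problem, a master holds $W$ units of load and sends them, one message at a time, to $p$ workers whose links and processors have different speeds. Each message to worker $P_i$ incurs a latency $g_i$. The scheduler chooses the workers, and the number, order and sizes of the messages, so as to minimize the makespan.

Short messages let the workers start early, whereas long messages save latencies. Beaumont, Legrand and Robert [5, Theorems 3 and 4] balanced these effects with a periodic schedule. If $\Lambda=\sum_i g_i$ and $T^*$ is the optimal makespan, their bound for large workloads is

$$T\le T^*+2(\Lambda+1)\sqrt{T^*}.$$

This proves asymptotic optimality, and it raises two questions.

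The first concerns workloads of moderate size. The bound is useful only when $T^*$ is much larger than the sum of all latencies, so it leaves out the instances in which latencies decide which workers should be used. In Section 4 we remove the asymptotic assumption. For any $\varepsilon>0$, we come within a factor $1+\varepsilon$ of the optimum on every instance, using $O(1/\varepsilon)$ rounds. The running time is a function of $\varepsilon$ times a fixed polynomial. To our knowledge, this is the first approximation scheme for the general multi-round problem.

The second question is whether the square root is needed. Call a platform *critical* if the workers whose bandwidth is above some threshold, running at full speed, use exactly the capacity of the master's port. In Section 5 we give a closed-form schedule whose error is $O(\log T^*)$ on every fixed non-critical platform, and at most $2\sqrt{\Lambda T^*}+\Lambda$ on every platform with $\Lambda>0$.

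Section 6 shows the limits of both improvements. Unless P = NP, the running time of the scheme cannot be made polynomial in $1/\varepsilon$. Under the same assumption, no polynomial algorithm achieves, on all critical platforms, an error with a smaller exponent than $1/2$ and a coefficient polynomial in the platform parameters.

Before these results, Section 2 fixes the model and Section 3 reviews earlier work. Section 7 concludes.

## 2 Models

We use the models of [5]. An instance consists of rational numbers $W>0$ and $g_i\ge0$, $G_i\ge0$, $w_i>0$ for $1\le i\le p$.

1. The master does not compute, and it sends at most one message at a time.
2. A message carrying $\alpha$ units to $P_i$ consists of a latency of length $g_i$, followed by a *transfer* of length $G_i\alpha$.
3. Processing these units takes time $w_i\alpha$, and can begin only when the whole message has arrived.
4. *With overlap* ($\theta=0$), a worker may compute while it receives. *Without overlap* ($\theta=1$), it may not compute during a message addressed to it.

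Memory is unlimited, and no results are sent back. To treat both models together, we put

$$v_i=w_i+\theta G_i,\qquad r_i=G_i/v_i,\qquad r(J)=\sum_{i\in J}r_i .$$

Thus $r_i$ is the share of the port that keeps $P_i$ busy when latencies are ignored.

A schedule has finitely many messages $j=1,\dots,N$, numbered in order of emission. Message $j$ carries $\alpha_j>0$ units to worker $\sigma(j)$, and its transfer occupies $[s_j,e_j]$. Empty messages produced by our constructions are dropped. We write $W_i$ for the total load of $P_i$. A *round* is a sequence of messages to distinct workers. The optimum $T^*$ is the infimum of the makespans of all schedules, with no restriction on the number or order of the messages.

**Lemma 1.** *A sequence of messages can be processed by time $T$ if and only if, for every $j$, with $i=\sigma(j)$,*

$$e_j+w_i\alpha_j+\sum_{k>j,\ \sigma(k)=i}(\theta g_i+v_i\alpha_k)\le T. \tag{1}$$

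*Proof.* The terms added to $e_j$ are the durations of mutually exclusive activities of $P_i$ that take place after $e_j$. Hence (1) is necessary. Conversely, let $P_i$ compute whenever it can, and let $j$ be its last message at whose arrival no earlier load is pending. From $e_j$ until it finishes, $P_i$ is always computing or, if $\theta=1$, receiving. It therefore finishes at the time given by the left side of (1). □

**Lemma 2.** *Suppose a schedule has makespan $T$ when all latencies are set to zero. Restoring the latencies gives makespan at most $T+\sum_j g_{\sigma(j)}$.*

*Proof.* In (1), $e_j$ grows by the latencies of messages $1,\dots,j$. The sum gains only latencies of later messages. □

**Remark.** When $\theta=1$, we let a worker suspend its computation to receive a message. One could instead require each chunk to be finished before the next message to that worker begins. All our results hold in this variant too, because any schedule can be converted in polynomial time.

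To see this, fix $T$, $W$ and $\sigma$, send the messages back to back, and maximize $\sum_j j\alpha_j$ over nonnegative sizes of sum $W$ subject to (1). This is a linear program. Suppose that successive messages $j<k$ to $P_i$ satisfy $e_j+w_i\alpha_j>s_k-g_i$ at the optimum. Then $\alpha_j>0$, and the left side of (1) is smaller for $k$ than for $j$, so constraint $k$ is slack. Moving a little load from $j$ to $k$ increases the objective and increases no other left side, a contradiction.

## 3 Related results

### 3.1 Single-round algorithms

Without latencies, it is optimal to serve the workers by non-decreasing $G_i$ [5]. With latencies the problem is NP-hard. Legrand, Yang and Casanova [14] gave a reduction from 2-Partition, and Yang, Casanova, Drozdowski, Lawenda and Legrand [16] complemented NP-hardness with pseudo-polynomial algorithms for special cases. Berlińska [6] obtained fully polynomial approximation schemes for platforms whose transfer times are negligible, where one message per worker suffices. Theorem 4 shows that such schemes do not extend to the general problem unless P = NP.

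### 3.2 Multi-round algorithms

Multi-installment schedules for linear costs are developed in [8]. For affine costs, the UMR algorithm [17] uses geometrically varying rounds. It optimizes their number within that family of schedules and selects workers heuristically.

The periodic algorithm of [5] is compared with all schedules. It rests on the bandwidth-centric steady state of [3], and it is close in spirit to the fluid method of Bertsimas and Gamarnik [7]. Surveys are given in [4, 16]. We know of no earlier guarantee for general stars with an error of smaller order than $\sqrt{T^*}$.

Geometric rounds are thus not new, and [5] already suggests that rounds should first grow and then shrink. Section 5 adds a choice of workers and ratios for which the error is provably logarithmic, and it identifies when this choice exists.

### 3.3 Tools from other problems

Section 4 uses dual approximation [12], Balas's formulation of a union of polyhedra [1], and the rounding of a vertex with few fractional coordinates, as in multidimensional knapsack [9]. Lemma 6 starts from the classical single-machine inequality of [15].

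The separator pattern in Section 6 is the usual way of encoding 3-Partition in strictly periodic scheduling, a problem shown to be strongly NP-complete in [13]. Choosing set-up costs so as to favor prescribed periods is an idea from lot scheduling and periodic maintenance [2, 10]. In our setting schedules are finite and need not be periodic, and we need a quantitative gap.

## 4 Near-optimal algorithms for arbitrary workloads

Fix a target makespan $T$ and an integer $K\ge5$, and let $\Delta=T/K$. We build a $K$-round schedule that ends by $T+5\Delta$ and processes at least as much load as any schedule that ends by $T$.

### 4.1 From schedules to plans

Slot $1$ is $[0,\Delta]$, and slot $k$ is $((k-1)\Delta,k\Delta]$ for $2\le k\le K$. Worker $P_i$ is *heavy* if $g_i>T/K^3$, and *light* otherwise.

A *plan* for $P_i$ is a pair $(S,a)$, where $S\subseteq\{1,\dots,K\}$ and $a\in\mathbb R_{\ge0}^K$ vanishes outside $S$. Its *load* is $\sum_k a_k$. Its *cost* is the vector with coordinates

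$$c_k=g_i\mathbf 1_{k\in S}+G_ia_k .$$

A plan for a heavy worker is *admissible* if

$$w_ia_k+\sum_{l\in S,\ l>k}(\theta g_i+v_ia_l)\le T-(k-1)\Delta\qquad\text{for all }k\in S. \tag{2}$$

A plan for a light worker is *admissible* if

$$w_ia_k+\sum_{l>k}v_ia_l\le T-(k-1)\Delta\qquad\text{for all }1\le k\le K. \tag{3}$$

Condition (3) does not involve $S$, which will allow us to average light plans.

A *family* consists of one admissible plan $(S_i,a_i)$ for each worker. It has *excess* $x$ if its costs satisfy

$$\sum_i\sum_{l\le k}c_{il}\le(k+x)\Delta\qquad\text{for all }1\le k\le K.$$

**Lemma 3.** *A schedule of makespan at most $T$ yields a family with the same load, with excess $1$, and with $\sum_{i\text{ heavy}}|S_i|\le K^3$.*

*Proof.* In all cases $S_i$ is the support of $a_i$.

For a heavy worker, let $a_{ik}$ be the total size of its messages that end in slot $k$. Applying (1) to the first of these messages gives (2). The bound on $\sum|S_i|$ holds because each message to a heavy worker lasts more than $T/K^3$.

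For a light worker, let $a_{ik}$ be the amount transferred to it during slot $k$. Transfers proceed at constant rate, and an instantaneous transfer is counted at time $e_j$. The load counted in slots $k,\dots,K$ is processed within $[(k-1)\Delta,T]$. The transfers in slots $l>k$ also lie in this interval, and they exclude computation if $\theta=1$. This gives (3).

It remains to bound the costs. All transfers counted in the first $k$ slots occur by time $k\Delta$. For each pair $(i,l)$ with $l\in S_i$ and $l\le k$, choose a message that contributes to $a_{il}$. If $l$ is the first slot to which it contributes, charge $g_i$ to its actual latency, which also occurs by time $k\Delta$. Otherwise $P_i$ is light, and the transfer contains $(l-1)\Delta$ in its interior. This happens for at most one message for each $l$. The uncharged latencies therefore total at most $K\cdot T/K^3\le\Delta$. □

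**Lemma 4.** *A family with excess $x$ yields a schedule with the same load, at most $K$ rounds, and makespan at most $T+(x+2)\Delta$.*

*Proof.* In round $k$, send $a_{ik}$ units to each $P_i$, and leave no idle time on the port. Round $k$ ends by $(k+x)\Delta$.

Consider a message of this round. If its worker is heavy, the terms of (1) other than $e_j$ total at most $T-(k-1)\Delta$, by (2). If it is light, (3) gives the same bound up to an additional $Kg_i\le\Delta$. Lemma 1 concludes. □

### 4.2 Computing the plans

**Lemma 5.** *In time $K^{O(K)}$ times a polynomial in the encoding length of the platform and of $T$, one can compute a family with excess $3$ whose load is at least that of every schedule of makespan at most $T$.*

*Proof.* We enumerate the port time given to heavy workers, and we allocate the rest by linear programming.

*Heavy workers.* Let $u=T/K^4$ and $\mathcal B=\{0,u,2u,\dots,2T\}^K$, so that $|\mathcal B|=K^{O(K)}$. For $b\in\mathcal B$, let $f_i(b)$ be the largest load of an admissible plan for $P_i$ whose cost is at most $b$ in every coordinate. It is found by solving one linear program for each $S$. Put

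$$\Phi(b)=\max\Big\{\sum_{i\text{ heavy}}f_i(b^i)\ :\ b^i\in\mathcal B,\ \sum_i b^i\le b\Big\}.$$

Dynamic programming over the workers gives all values of $\Phi$, with corresponding plans, in $O(p|\mathcal B|^2)$ steps.

*Light workers.* For each $b\in\mathcal B$, consider the following linear program. For every light $P_i$ and every $S$, there is a weight $y_{iS}\ge0$ and a vector $a^{iS}\ge0$ vanishing outside $S$. The constraints are:

- $\sum_S y_{iS}=1$ for each light $P_i$;
- $a^{iS}$ satisfies (3) with the right sides multiplied by $y_{iS}$;
- for $1\le k\le K$,

$$\sum_{l\le k}\Big(b_l+\sum_{i,S}\big(g_iy_{iS}\mathbf 1_{l\in S}+G_ia^{iS}_l\big)\Big)\le(k+2)\Delta. \tag{4}$$

Let $\Psi(b)$ be the maximum of $\sum_{i,S,l}a^{iS}_l$, or $-\infty$ if the program is infeasible. We select a vector $b$ that maximizes $\Phi(b)+\Psi(b)$.

*Comparison with a schedule.* Take the family given by Lemma 3, and round each coordinate of each heavy cost up to a multiple of $u$. At most $K^3$ coordinates are nonzero, so the total increase is at most $\Delta$. The sum $b'$ of the rounded vectors lies in $\mathcal B$, since $(K+2)\Delta\le2T$. The light plans, each with weight one, satisfy (4) for $b'$. Hence $\Phi(b')+\Psi(b')$ is at least the load of the schedule.

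*Rounding.* Take an optimal solution for the selected $b$. If $y_{iS}=0$, the scaled constraint (3) with $k=1$ forces $a^{iS}=0$, and we discard this pair. For the other pairs, freeze the admissible plans $(S,a^{iS}/y_{iS})$. Solve the program again with the weights of these plans as the only variables, and take an optimal vertex. The load does not decrease.

If there are $p'$ light workers, this program has $p'$ equations and $K$ inequalities besides nonnegativity. The vertex thus has at most $p'+K$ positive coordinates, so at most $K$ workers use more than one plan.

Give each of these workers the plan $(\{1,\dots,K\},\bar a)$, where $\bar a$ is the weighted average of its vectors. This plan satisfies (3) and preserves the load. It adds at most $g_i$ to each coordinate of the worker's average cost. The total increase is at most $K^2\cdot T/K^3=\Delta$. Together with the heavy plans that attain $\Phi(b)$, we obtain a family with excess $3$.

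All the linear programs have size $2^{O(K)}$ times a polynomial, which gives the running time. □

### 4.3 The approximation scheme

Only the target $T$ remains to be chosen. We obtain our main result.

**Theorem 1.** *For every platform, every workload and every $0<\varepsilon\le1/2$, with or without overlap, a schedule of makespan at most $(1+\varepsilon)T^*$ can be computed in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a fixed polynomial in the binary size of the instance. It has at most $\lceil7/\varepsilon\rceil$ rounds.*

*Proof.* Let $K=\lceil7/\varepsilon\rceil$ and $U=\min_i\,(g_i+(G_i+w_i)W)$. A single message achieves makespan $U$. In any schedule, some $P_i$ receives at least $W/p$ units, so the makespan is at least

$$\max(g_i+G_iW/p,\ w_iW/p)\ge U/(2p).$$

Apply Lemmas 5 and 4 to each target $T=U(1+1/K)^{-n}$ with $0\le n\le\lceil\log_{1+1/K}(2p)\rceil$. Among the resulting schedules of load at least $W$, return the shortest, after reducing its load to $W$.

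The smallest target that some schedule of load $W$ meets is at most $(1+1/K)T^*$. For this target, the algorithm finds load at least $W$ and makespan at most

$$(1+5/K)(1+1/K)\,T^*\le(1+7/K)\,T^*. \qquad\square$$

## 5 Multi-round algorithms with logarithmic error

We now turn to large workloads, where we look for a small additive error and explicit chunk sizes.

### 5.1 The steady-state bound

We first recall the bound of [3, 5], in a form that displays its slack. Let $\bar G$ be the smallest of the $G_i$ such that $\sum_{i:\,G_i\le\bar G}r_i\ge1$, and let $\bar G=\infty$ if there is none. Note that $\bar G>0$. The *fast* and the *marginal* workers are

$$F=\{i:G_i<\bar G\},\qquad M=\{i:G_i=\bar G\}.$$

Put $\lambda=1/\bar G$, with $\lambda=0$ if $M=\emptyset$, and put $\mu_i=(1-\lambda G_i)/v_i>0$ for $i\in F$. The steady-state throughput is $\rho=\lambda+\sum_{i\in F}\mu_i$. We write $T_{\rm lb}=W/\rho$.

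For any schedule of makespan $T$, comparing the coefficients of each $W_i$ shows that

$$\rho(T-T_{\rm lb})=\lambda\Big(T-\sum_iG_iW_i\Big)+\sum_{i\in F}\mu_i(T-v_iW_i)+\sum_{i\notin F\cup M}(\lambda G_i-1)W_i. \tag{5}$$

Every term on the right is nonnegative. Hence $T^*\ge T_{\rm lb}$.

Define the *margin* of the platform by

$$\delta=\begin{cases}\min\{1-r(F),\ r(F\cup M)-1\}&\text{if }M\ne\emptyset,\\ 1-r(F)&\text{if }M=\emptyset.\end{cases}$$

We always have $r(F)<1$ and $\delta\ge0$. The platform is *critical* if $\delta=0$, that is, if $r(F\cup M)=1$. This requires a subset of the $r_i$ to sum to exactly $1$, so critical platforms form a set of measure zero in the space of parameters.

### 5.2 The algorithm

When $\delta>0$, the fast workers alone consume load more slowly than the master can send it, so the rounds can grow without starving them. With the marginal workers added, load is consumed faster than it is sent, so the rounds can shrink without idling the port. We use these two effects in turn.

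Let $q=1+\delta$, choose $K\ge1$, and set

$$Z_K=\sum_{k=1}^Kq^{\min(k,K-k)},\qquad t_k=\frac{T_{\rm lb}}{Z_K}\,q^{\min(k,K-k)}\quad(0\le k\le K).$$

Since $t_0=t_K$, we have $\sum_{k=1}^Kt_k=\sum_{k=1}^Kt_{k-1}=T_{\rm lb}$. In round $k$, for $1\le k\le K$, the master sends

$$\frac{t_k}{v_i}\ \text{ units to each } i\in F,\qquad \frac{x_kt_k}{v_i}\ \text{ units to each } i\in M,\qquad\text{where } x_k=\frac{t_{k-1}/t_k-r(F)}{r(M)}. \tag{6}$$

The other workers are not used.

We have $r(F)\le1-\delta\le1/q\le t_{k-1}/t_k\le q$. If $M\neq\emptyset$, then also $q\le r(F)+r(M)$. In that case $0\le x_k\le1$, and the transfers of round $k$ take exactly $t_{k-1}$. If $M=\emptyset$, they take $r(F)t_k\le t_{k-1}$.

In both cases, the load of round $k$ is

$$\sum_{i\in F}\frac{t_k}{v_i}+\lambda\big(t_{k-1}-r(F)t_k\big)=\lambda t_{k-1}+t_k\sum_{i\in F}\mu_i .$$

The total load is therefore $\rho T_{\rm lb}=W$.

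Ignore the latencies for a moment. A message of round $k$ arrives by time $t_0+\dots+t_{k-1}$, and the other terms of (1) total at most $t_k+\dots+t_K$. The makespan is thus at most $T_{\rm lb}+t_0$. By Lemma 2, the true makespan satisfies

$$T\le T_{\rm lb}+\frac{T_{\rm lb}}{Z_K}+K\Lambda. \tag{7}$$

If $\Lambda=0$, the error can be made arbitrarily small by increasing $K$. Otherwise, we have the following result.

**Theorem 2.** *Assume $\Lambda>0$. With or without overlap, and for every workload, schedule (6) has the following guarantees.*

*(a) On every platform, the choice $K=\lceil\sqrt{T_{\rm lb}/\Lambda}\,\rceil$ gives*
$$T\le T_{\rm lb}+2\sqrt{\Lambda T_{\rm lb}}+\Lambda .$$

*(b) On every non-critical platform, the choice $K=2\lceil\log_{1+\delta}(1+T_{\rm lb}/\Lambda)\rceil$ gives*
$$T\le T_{\rm lb}+2\Lambda\log_{1+\delta}\Big(1+\frac{T_{\rm lb}}{\Lambda}\Big)+3\Lambda .$$

*Both bounds remain true with $T^*$ in place of $T_{\rm lb}$.*

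*Proof.* Apply (7). For (a), use $Z_K\ge K$. For (b), use $Z_K\ge q^{K/2}\ge T_{\rm lb}/\Lambda$. Finally, $T_{\rm lb}\le T^*$. □

Since $2(\Lambda+1)\ge4\sqrt\Lambda$, part (a) at least halves the leading coefficient of [5]. As an illustration of (b), take $\Lambda=1$, $\delta=1/2$ and $T_{\rm lb}=10^6$. The error bound of [5] is then at least $4000$, while that of (b) is below $72$.

### 5.3 The order of the overhead

The next inequality shows that long messages are costly when a set of workers exactly saturates the port. We shall use it again in Section 6.

Let $J$ be a set of workers with $G_i>0$ and $r(J)=1$, and consider a schedule of makespan $T$. For a message $j$ to a worker $i\in J$, let $\beta_j=G_i\alpha_j$ and

$$d_j=T-s_j-(1-\theta)\beta_j-\frac1{r_i}\sum_{k\ge j,\ \sigma(k)=i}\beta_k . \tag{8}$$

By (1), $d_j\ge0$. Let $A$ be the total duration of the transfers to $J$, let $D=T-A$, and put

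$$h_i=\frac1{2r_i}+\frac12-\theta .$$

We have $h_i>0$, because $r_i<1$ when $\theta=1$.

**Lemma 6.** $\displaystyle\sum_{j:\ \sigma(j)\in J}\big(h_{\sigma(j)}\beta_j^2+\beta_jd_j\big)\le DA.$

*Proof.* Let $A_i=G_iW_i$. Over the messages to $P_i$, we have $\sum_j\beta_j\sum_{k\ge j}\beta_k=(A_i^2+\sum_j\beta_j^2)/2$. Hence (8) gives

$$\sum_{\sigma(j)=i}\beta_j\Big(T-s_j-\frac{\beta_j}2\Big)=\frac{A_i^2}{2r_i}+\sum_{\sigma(j)=i}\big(h_i\beta_j^2+\beta_jd_j\big).$$

Sum over $i\in J$. The left side becomes the integral of $T-t$ over a subset of $[0,T]$ of measure $A$, which is at most $AT-A^2/2$. By Cauchy–Schwarz and $r(J)=1$, we have $\sum_{i\in J}A_i^2/r_i\ge A^2$. The remaining sum is thus at most $AT-A^2=DA$. □

**Theorem 3.** *Fix a platform with all $g_i,G_i>0$ and with $\sum_ir_i\ge1$. With or without overlap, as $W\to\infty$,*

$$T^*-T_{\rm lb}=\begin{cases}\Theta(\log W)&\text{if the platform is not critical,}\\ \Theta(\sqrt W)&\text{if it is critical.}\end{cases}$$

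*Proof.* Theorem 2 gives the upper bounds. For the lower bounds, take a schedule with $N$ messages and makespan $T=T_{\rm lb}+V$. Implied constants depend only on the platform.

Let $D'=T-\sum_iG_iW_i$. Since $\lambda>0$, identity (5) gives $D'=O(V)$. Moreover $N\le D'/\min_ig_i=O(V)$.

Let $R_j$ be the total duration of transfers $j,\dots,N$, and let $\kappa=\max_iG_i/w_i$. From $w_{\sigma(j)}\alpha_j\le T-e_j\le D'+R_{j+1}$ we get

$$D'+R_j\le(1+\kappa)(D'+R_{j+1}).$$

Hence $T_{\rm lb}\le T=D'+R_1\le D'(1+\kappa)^N\le e^{O(V)}$, and $V=\Omega(\log W)$.

If the platform is critical, apply Lemma 6 to $J=F\cup M$. By (5),

$$D=D'+\sum_{i\notin J}G_iW_i=O(V).$$

Since $\sum\beta_j^2\ge A^2/N$, the lemma gives $A\le ND/\min_{i\in J}h_i=O(V^2)$. Thus $T_{\rm lb}\le A+D=O(V^2+V)$, and $V=\Omega(\sqrt W)$. □

## 6 Limits of polynomial algorithms

Theorem 3 compares $T^*$ with a lower bound, so it does not prevent an algorithm from coming much closer to $T^*$ itself. We now show that the coefficient of $\sqrt W$ in the optimum encodes a hard problem.

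### 6.1 The platform

An instance of 3-Partition consists of integers $B$ and $\ell_1,\dots,\ell_n$, with $n=3m$, $B/4<\ell_i<B/2$ and $\sum_i\ell_i=mB$. The question is whether the $\ell_i$ can be split into $m$ groups of sum $B$. This problem is NP-complete even when $B$ is polynomially bounded in $m$ [11].

Let $Q=2mB$ and

$$\gamma=\frac1{3200\,Q^3},\qquad\eta=\frac{\gamma}{12Q}.$$

For any integer $\xi\ge48Q^3/\gamma$, put $z=\xi/\eta$ and $W=\xi z=\eta z^2$.

The platform does not depend on $\xi$. It has $n+1$ *core* workers: a *separator*, numbered $0$, and *items* $1,\dots,n$. Let $\ell_0=B$ and $\tau_0=2B$, and let $\tau_i=Q$ for the items. Core worker $i$ has

$$G_i=1,\qquad w_i=\tau_i/\ell_i-\theta,\qquad g_i=h_i\ell_i^2,$$

where $h_i$ is defined as in Section 5.3 from $r_i=\ell_i/\tau_i$. One more worker, the *sink*, has $g=1$, $G=1+\eta$ and $w=\eta^2$.

The core shares $r_i$ sum to $1$, so the platform is critical and $T_{\rm lb}=W$. The latencies are chosen to favor messages of size $z\ell_i$, sent every $z\tau_i$ time units.

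Below, sums over $i$ range over the core. Since $r_i\le1/2$, we have $h_i\ge1/2$ and

$$h_i\ell_i=\tau_i/2+(1/2-\theta)\ell_i\le3Q/4 .$$

It follows that

$$C:=\sum_ir_ih_i\ell_i\le Q,\qquad\sum_ih_i\ell_i\le Q^2,\qquad\Lambda\le Q^2. \tag{9}$$

### 6.2 Instances with a partition

**Lemma 7.** *If a partition exists, then $T^*\le W+(2C+\gamma/4)\xi$.*

*Proof.* Tile $[0,Q]$ by alternating an interval of length $B$ for the separator with the intervals, of lengths $\ell_i$, of one group. Repeat this pattern with period $Q$. Worker $i$ then owns the intervals of length $\ell_i$ that start at $\phi_i+k\tau_i$ for $k\ge0$, where $\phi_i+\ell_i\le Q$.

Computing the barycenter of $[0,Q]$ from its tiles gives

$$\sum_ir_i\Big(\phi_i+\frac{Q-\tau_i+\ell_i}2\Big)=\frac Q2 .$$

Therefore $\sum_ir_i(\phi_i+(1-\theta)\ell_i)=C$.

Ignore the latencies for now. Give worker $i$ the load

$$W_i=r_i\big(W-z\phi_i-(1-\theta)z\ell_i\big),$$

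which is nonnegative since $\xi\ge Q$. Send it at the times $z(\phi_i+k\tau_i)$, in chunks of size $z\ell_i$, except that the last chunk may be smaller. These transfers do not overlap. For the chunk of index $k$ and size $\alpha\le z\ell_i$, the left side of (1) is

$$z(\phi_i+k\tau_i)+(1-\theta)\alpha+\frac{W_i-kz\ell_i}{r_i}\le W .$$

So the core processes $\sum_iW_i=W-Cz$ units by time $W$.

Remove all idle time from the port, which preserves (1). Then send the remaining $Cz$ units to the sink. It finishes at time

$$W-Cz+(1+\eta+\eta^2)Cz=W+(1+\eta)C\xi .$$

Core worker $i$ receives at most $r_i\xi/\ell_i+1$ messages, so the latencies of all messages total at most $C\xi+\Lambda$. By Lemma 2 and (9),

$$T^*\le W+2C\xi+\eta Q\xi+Q^2\le W+(2C+\gamma/4)\xi. \qquad\square$$

### 6.3 Instances without a partition

**Lemma 8.** *If no partition exists, then $T^*\ge W+(2C+\gamma/2)\xi$.*

*Proof.* Consider a schedule of makespan $T=W+V$. We may assume $V\le3Q\xi$, since otherwise the bound follows from $C\le Q$. We use the notation of Lemma 6 with $J$ equal to the core, so that $\beta_j=\alpha_j$. We shall bound from both sides the quantity

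$$E=\sum_{j:\ \sigma(j)\in J}\Big(h_{\sigma(j)}\big(\alpha_j-z\ell_{\sigma(j)}\big)^2+\alpha_jd_j\Big),$$

all of whose terms are nonnegative.

*Step 1: an upper bound on $E$.* Let $Y$ be the load of the sink, and let $L$ be the total latency of the core messages. The one-port constraint gives $V\ge L+\eta Y$. Also $A=W-Y$ and $D=V+Y$. Hence

$$L+\eta D\le(1+\eta)V,\qquad\text{and so}\qquad D\le6Qz. \tag{10}$$

Each core worker $k$ has $W_k\le r_kT$, and these loads sum to $T-D$. Consequently,

$$W_i\ge r_iT-D\ge r_iW-D. \tag{11}$$

Expand the squares in $E$. Lemma 6, together with $g_i=h_i\ell_i^2$ and $A\le W=\eta z^2$, gives

$$E\le\eta z^2D+z^2L-2z\sum_ih_i\ell_iW_i .$$

By (9), (10) and (11), we obtain

$$E/z^2\le(1+\eta)V-2C\xi+12Q^3. \tag{12}$$

*Step 2: regular messages.* Let $\nu=1/(10Q)$. A core message $j$ is *regular* if $|\alpha_j-z\ell_{\sigma(j)}|\le\nu z$ and $d_j\le\nu z$.

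An irregular message contributes at least $\nu^2z^2/2$ to $E$. If the first condition fails, this follows from $h_i\ge1/2$. If only the second fails, it follows from $\alpha_j\ge z/2$.

For successive messages $j<k$ to core worker $i$, equation (8) gives

$$s_k-s_j=\alpha_j/r_i+(1-\theta)(\alpha_j-\alpha_k)+d_j-d_k .$$

If both messages are regular, then

$$|s_k-s_j-z\tau_i|\le(1/r_i+3)\,\nu z. \tag{13}$$

The right side equals $5\nu z$ for the separator, and it is at most $z/5$ for an item.

*Step 3: every block has a defect.* Let $j_1<\dots<j_{N_0}$ be the messages to the separator. For each integer $b\ge0$ with $(b+1)m+1\le N_0$, *block* $b$ consists of all messages from $j_{bm+1}$ to $j_{(b+1)m+1}$ inclusive. Its *span* is the interval between the starts of these two transfers.

We claim that every block contains an irregular core message, or has more than $\nu z$ time in its span outside core transfers. Suppose that some block has neither defect.

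By (13), its span has length at most $m(2B+5\nu)z\le Qz+z/2$. The span begins with a separator transfer of length at least $(B-\nu)z\ge z$. Any two item transfers in the block thus start at most $Qz-z/2$ apart. By (13) again, no item is served twice in the block.

The starts of the separator transfers cut the span into $m$ intervals. Take one of them, and let $I$ be the set of items served in it. By (13), its length is within $5\nu z$ of $2Bz$. By adding up its contents, its length is also within $(n+2)\nu z$ of $(B+\sum_{i\in I}\ell_i)z$. Hence

$$\Big|\sum_{i\in I}\ell_i-B\Big|\le(n+7)\nu<1,$$

and the sum is exactly $B$. The $m$ sets $I$ are disjoint, so they form a partition. This contradiction proves the claim.

*Step 4: a lower bound on $E$.* We show that $E\ge\gamma\xi z^2$. By (10) and (11), the separator has load $W_0\ge W/2-6Qz\ge W/4$.

If $N_0\le\xi/(8B)$, then $W_0-N_0zB\ge W/8$. Cauchy–Schwarz, applied to the messages of the separator, gives

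$$E\ge\frac{(W/8)^2}{2N_0}\ge\frac{B\xi z^2}{16}\ge\gamma\xi z^2 .$$

Otherwise there are at least $N_0/m-1\ge\xi/(4Q)-1$ blocks. Their spans have disjoint interiors, so at most $D/(\nu z)\le60Q^2$ of them have the second defect. Since $\xi\ge488Q^3$, at least $\xi/(8Q)$ blocks contain an irregular message. A message belongs to at most two blocks, so

$$E\ge\frac{\xi}{16Q}\cdot\frac{\nu^2z^2}2=\gamma\xi z^2 .$$

*Step 5: conclusion.* Combining this bound with (12) gives

$$V\ge(2C+\gamma)\xi-\eta V-12Q^3 .$$

Finally, $\eta V\le3Q\eta\xi=\gamma\xi/4$ and $12Q^3\le\gamma\xi/4$. □

### 6.4 Consequences

Let $\Pi$ denote the unary size of a platform, that is, the sum of the numerators and denominators of all its parameters.

**Theorem 4.** *With or without overlap, and with the platform part of the input, minimizing the makespan is strongly NP-hard, even on critical platforms. Moreover, unless P = NP:*

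*(a) there is no fully polynomial-time approximation scheme;*

*(b) for no constants $c>0$ and $0<\zeta\le1/2$ is there an algorithm that, given a critical platform and an integer $W$, runs in time polynomial in $\Pi$ and $W$ and returns a schedule of makespan at most $T^*+\Pi^c\,(T^*)^{1/2-\zeta}$.*

*Proof.* By Lemmas 7 and 8, the optimal makespans for positive and negative instances of 3-Partition lie on opposite sides of a known interval of length $\gamma\xi/4$. An algorithm whose error on the positive instances is less than $\gamma\xi/4$ therefore decides 3-Partition. On these instances, $T^*\le2W=2\xi^2/\eta$. Also, $\Pi$ is polynomial in $Q$.

Take first $\xi=48Q^3/\gamma$. All numerators and denominators in the instance are then polynomial in $Q$, which proves strong NP-hardness. A relative error $\varepsilon=\gamma/(16z)$ gives an absolute error of at most $\gamma\xi/8$ on positive instances, and $1/\varepsilon$ is polynomial in $Q$. This proves (a).

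For (b), the error on positive instances is at most $\Pi^c(2/\eta)^{1/2}\xi^{1-2\zeta}$. This is less than $\gamma\xi/4$ when $\xi$ is a sufficiently large fixed power of $Q$, and $W$ is then still polynomial in $Q$. □

## 7 Conclusion

For one-port stars with affine communication costs and linear computation costs, with or without overlap, the asymptotic guarantee of [5] can be strengthened as follows.

- Every instance can be solved within a factor $1+\varepsilon$ by an efficient approximation scheme, which also selects the workers. No fully polynomial scheme exists unless P = NP.
- On every fixed non-critical platform, explicit chunk sizes reduce the additive error from $O(\sqrt{T^*})$ to $O(\log T^*)$.
- On critical platforms, the exponent $1/2$ is the best that a polynomial algorithm can achieve with a coefficient polynomial in the unary size of the platform, unless P = NP.

These results are analytical, and we report no simulations. The scheme of Section 4 is mainly of theoretical interest because of its dependence on $\varepsilon$, whereas schedule (6) needs only a sort and closed formulas. We leave open whether an algorithm polynomial in $\log W$ can reach $T^*+O(1)$ on every fixed platform. Theorem 4 does not exclude this, since its platforms grow with the input.
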